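# Laplacian Smoothing Attains Nesterov's Rate without Momentum

Claude

*Autonomous unpublished manuscript*

## Abstract

Laplacian smoothing gradient descent multiplies the gradient by a circulant matrix that carries no information about the objective. We prove that it can nevertheless attain the optimal rate of first-order optimization. Consider a smooth convex loss with weight decay, condition number $\kappa$ and effective rank $r$, in dimension $d\gg r^2\kappa^{C}$, with the coordinates in random order and with random signs. An explicit periodic schedule of positive step sizes and smoothing parameters reaches accuracy $\epsilon$ in $O(\sqrt\kappa\log(\kappa/\epsilon))$ iterations, storing nothing but the iterate. On the same class, gradient descent needs $\kappa^{0.786\ldots-o(1)}$ iterations under every predetermined nonnegative schedule. For sums of $n$ losses, a schedule using one component gradient per step reaches prediction error $\epsilon$ in $O(n\sqrt\kappa\log(\kappa/\epsilon))$ steps, again with no stored gradients. The acceleration disappears if the parameters are constant or the weight decay is removed.

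## 1 Introduction

Laplacian smoothing gradient descent (LSGD) and its stochastic version (LSSGD) were introduced by Osher, Wang, Yin, Luo, Barekat, Pham and Lin [1]. They multiply the gradient by $(I-\sigma\mathbf L)^{-1}$, where $\mathbf L$ is the periodic one-dimensional Laplacian on the coordinate index. This takes quasilinear time and needs no history. The aims were larger steps, smaller variance and faster progress on ill-conditioned problems. The convergence rates proved in [1], however, have the same order as those of gradient descent (GD).

There is reason to expect nothing better. The order of the coordinates is usually arbitrary, so the smoothing knows nothing about the curvature. If it merely rescales the step, it is subject to the limits of step size tuning, and these are now known. Predetermined steps reduce the iteration count of GD from $\kappa$ to $\kappa^{0.786\ldots}$ and essentially no further [2, 5]. Nesterov's method reaches $\sqrt\kappa$, but stores a second vector [8].

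This leads to the following question: **Can a smoothing operator that knows nothing about the objective improve the order of convergence of gradient descent?**

We show that it can, and that for overparameterized problems with weight decay it attains the optimal order. The weight decay term is smoothed together with the gradient, so different frequencies of the iterate forget past gradients at different speeds. A suitable schedule turns this into momentum.

### 1.1 Our contribution

We use the iteration of [1] with first-order smoothing and positive step sizes. The schedule is fixed in advance and does not depend on the data.

- LSGD minimizes every smooth convex loss with weight decay in $O(\sqrt\kappa\log(\kappa/\epsilon))$ iterations, once the dimension is polynomially large in $\kappa$ and the effective rank (Theorem 2). The loss need not be quadratic or separable.
- LSSGD reaches prediction error $\epsilon$ on finite sums in $O(n\sqrt\kappa\log(\kappa/\epsilon))$ steps, with no gradient table, snapshot or accumulation buffer (Theorem 1).
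- With constant parameters, LSGD needs order $\kappa$ iterations. Without weight decay, it reduces in high dimension to GD with rescaled steps (Propositions 1 and 2).

The polynomial in the dimension requirement has a very large degree. These results determine what the algorithm can do in principle and are not a tuning recommendation.

### 1.2 Related work

The first line of related work accelerates GD through its step sizes. Chebyshev steps give the rate $\sqrt\kappa$ on quadratics [10, 11], and random steps give it on separable functions [12]. For general smooth convex functions, the silver schedules of Altschuler and Parrilo [2] give error $T^{-p}$, or $\kappa^{1/p}\log(1/\epsilon)$ iterations, where $p=\log_2(1+\sqrt2)$. Ma and Chen [3] showed that predetermined steps cannot reach $T^{-2}$. Ye and Liu [4, 5] showed that the silver exponents are optimal, and Jeong and Hong [6] proved sharpness up to constants for arbitrary real steps. Adaptive steps can beat the silver rate [7]. To our knowledge, the rate $\sqrt\kappa$ has not been obtained on a class containing these hard instances by a predetermined, problem-independent preconditioner without momentum.

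The second line concerns variance reduction and smoothing. SVRG and SAGA converge linearly by storing gradients [13, 14]. SGD with a constant step converges only polynomially, even with the best permutations of the data [15]. Laplacian smoothing has been applied to sampling [16], and Kreusser, Osher and Wang [17] vary $\sigma$ in time to avoid saddle points. The choice of a non-constant $\sigma$ is the problem with which [1] ends.

We borrow several ideas. Eliminating unobserved variables produces a memory kernel, as in Zwanzig's work [18]. Overparameterization can imitate momentum in deep linear networks [19], and spare parameters can hold information in superposition [20]. Lemma 1 is the second moment calculation used for sparse subspace embeddings [21]. Lemma 3 uses a Zames–Falb multiplier [22] in the weighted form of Lessard, Recht and Packard [23].

### 1.3 Notations

We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. The constants $C,c$ and those in $O(\cdot)$ are absolute and may change from line to line. We use the probability measures
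$$
\rho(dx)=\frac{dx}{\pi\sqrt{x(4-x)}}\ \text{ on }[0,4],\qquad \nu(d\xi)=\frac{d\xi}{\pi\sqrt\xi\,(1+\xi)}\ \text{ on }(0,\infty).
$$
The first is the limiting spectral distribution of $-\mathbf L$. Direct integration gives
$$
\int\frac{d\rho}{1+\sigma x}=\frac1{\sqrt{1+4\sigma}},\qquad \int\frac{\xi\,d\nu}{\xi+v}=\frac1{1+\sqrt v},\qquad \int\frac{v\,d\nu}{\xi+v}=\frac{\sqrt v}{1+\sqrt v}. \tag{1}
$$

### 1.4 Organization

Section 2 gives the schedule. Section 3 computes its effective step sizes. Section 4 treats finite sums, and Section 5 proves acceleration. Section 6 discusses limitations. The technical proofs are in Section 7.

## 2 Scheduled Laplacian Smoothing (Stochastic) Gradient Descent

We minimize, over $w\in\mathbb R^d$ with $d\ge3$,
$$
F(w)=f(w)+\frac\mu2\|w\|^2,\qquad f=\frac1n\sum_{i=1}^nf_i,\qquad f_i(w)=h_i(Xw). \tag{2}
$$
Each $h_i$ is convex with $1$-Lipschitz gradient. The matrix $X$ has $d$ columns, any number of rows, and satisfies
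$$
\|X\|^2\le L,\qquad \|X\|_F^2\le rL. \tag{3}
$$
We call $r$ the effective rank. We assume $\kappa=L/\mu\ge2$ and denote the minimizer by $w^*$.

**Remark 1.** The matrix $X$ may have full column rank. For example, full-batch logistic regression with feature vectors of norm at most $R$ satisfies (3) with $n=1$, $L=R^2$ and $r=1$, for any number of samples.

Let $Q$ be a uniformly random signed permutation matrix, drawn once, and put $N=Q^\top(-\mathbf L)Q$. The iteration is
$$
w^t=w^{t-1}-\eta_t(I+\sigma_tN)^{-1}(g^t+\mu w^{t-1}),\qquad g^t=\nabla f_{i_t}(w^{t-1}). \tag{4}
$$
This is the LSSGD of [1], applied after shuffling the features and flipping their signs. For $n=1$ it is LSGD.

Replacing $X$, $h_i$, $\eta_t$ by $X/\sqrt\mu$, $h_i(\sqrt\mu\,\cdot)/\mu$, $\mu\eta_t$ leaves the iterates unchanged. **In the schedule and its analysis we therefore take $\mu=1$ and $L=\kappa$.**

Set
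$$
\tau=\frac1{12\sqrt\kappa},\qquad q=1-\tau,\qquad \alpha=\frac{\tau^2}{q(1+\sqrt\tau)}\in\Big[\frac{\tau^2}2,\tau^2\Big].
$$
Fix an integer $m\ge2$, put $T=(m-1)(4n+3)+4$, and fix $0<\delta\le c(\kappa T)^{-8}$ with $c$ small. Define
$$
\Lambda=\delta^{-20},\qquad A=\frac{\alpha}{n\delta^2},\qquad B=\frac{1+\delta^{-4}}A,\qquad \omega=\Big(\frac{2A}{\Lambda+1}\Big)^2.
$$
Then $1\le A\le\delta^{-2}$, $B\ge1$ and $AB\le2\delta^{-4}$. The schedule consists of the three blocks in Table 1, whose last column is explained in Section 3.2.

**Table 1.** The three blocks of the schedule.

| Block | Step | $\eta$ | $\omega\sigma$ | Multiplier |
|---|---|---|---|---|
| Start | 1 | $1+B$ | $1/\Lambda$ | $[-B\Lambda,\Lambda]$ |
| | 2 | $2$ | $1/\Lambda$ | $[-\Lambda,\Lambda]$ |
| | 3 | $1$ | $\delta^8$ | $[0,\delta^{-8}]$ |
| Query | 1 (peak) | $1+\Lambda$ | $1$ | $[-\Lambda,1]$ |
| | 2 (sampling) | $1+1/\Lambda$ | $1/\Lambda$ | $[-1,\Lambda]$ |
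| | 3 | $2$ | $1$ | $[-1,1]$ |
| | 4 | $2$ | $1/\Lambda$ | $[-\Lambda,\Lambda]$ |
| Drift | 1 | $\tau$ | $\delta^6$ | $[q\delta^{-6},\delta^{-6}]$ |
| | 2 | $\delta$ | $\delta^{-2}$ | $[\delta^2-\delta^3,\delta^2]$ |
| | 3 | $1$ | $\delta^{-4}$ | $[0,\delta^4]$ |

**Algorithm 1 (one run of $T$ steps of (4)).**

1. Perform Start.
2. In each round $k=1,\dots,m-1$, perform $n$ Queries and then one Drift.
3. In round $m$, perform only the peak step of a Query, and return $w^T$.

The sampling step of the $i$-th Query of a round uses component $i$. All other steps use component $1$. For $n=1$, the main loop repeats seven fixed pairs $(\eta,\sigma)$.

## 3 The Choice of Step Size

### 3.1 $\ell_2$ estimates and two obstructions

Seen through $X$, a function of $N$ is close to a scalar.

**Lemma 1.** Let $P$ be a ratio of polynomials of degree at most $T$, where $T\ge1$, with $|P|\le\Theta$ on $[0,4]$. Put $\bar P=\int P\,d\rho$. Then
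$$
\mathbb E\,\|X(P(N)-\bar PI)X^\top\|_F^2\le 25\,T^2\Theta^2\|X\|_F^4/d.
$$

The proof is in the appendix. The next two propositions show why we need both a varying schedule and weight decay.

**Proposition 1.** Suppose LSGD with constant $\eta>0$ and $\sigma\ge0$ converges from every starting point on every problem (2)–(3) with $n=r=1$. Then on one such problem its contraction factor is at least $1-2/\kappa$.

*Proof.* Let $\beta$ be the common diagonal entry of $(I+\sigma N)^{-1}$. Convergence for $f(w)=Lw_1^2/2$ forces $\eta\beta L\le2$. The matrix $(I+\sigma N)^{-1}$ has an eigenvalue at most $\beta$. So for $f=0$, the iteration matrix has an eigenvalue at least $1-\eta\mu\beta\ge1-2/\kappa$. ∎

**Proposition 2.** Let $\mu=0$, $n=1$ and $w^0=0$. Fix $h_1$, the matrix $XX^\top$ and any finite schedule. As $d\to\infty$, $Xw^t$ converges in probability to the corresponding vector for GD with steps $\eta_t/\sqrt{1+4\sigma_t}$.

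*Proof.* We have
$$
Xw^t=Xw^{t-1}-\eta_tX(I+\sigma_tN)^{-1}X^\top\nabla h_1(Xw^{t-1}).
$$
By Lemma 1 and (1), $X(I+\sigma_tN)^{-1}X^\top\to XX^\top/\sqrt{1+4\sigma_t}$ in probability. The claim follows by induction on $t$. ∎

By [6, Theorem 1.1], every list of $T$ real steps leaves an error of at least $cL\|w^0-w^*\|^2T^{-p}$ on some convex $L$-smooth function. After adding unused coordinates to that function, Proposition 2 gives the same bound for LSGD without weight decay. In this regime, the larger step that smoothing permits is only a change of units.

### 3.2 Effective step sizes with weight decay

With $\mu=1$, step $t$ has the *multiplier* $M_t(x)=1-\eta_t/(1+\sigma_tx)$. We regard multipliers interchangeably as functions of $x$ and of $\xi=x/\omega$, and write
$$
[u,v]=\frac{\xi+u}{\xi+v}.
$$
This is the multiplier of the step $\eta=1-u/v$, $\sigma=1/(\omega v)$.

Let $P_{s,t}=M_s\cdots M_t$, with $P_{t+1,t}=1$. Iteration (4) reads
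$$
w^t+g^1=M_t(N)(w^{t-1}+g^1)+(M_t(N)-I)(g^t-g^1).
$$
Hence
$$
w^t-w^0=(P_{1,t}(N)-I)(w^0+g^1)+\sum_{s=2}^t(P_{s,t}-P_{s+1,t})(N)\,(g^s-g^1). \tag{5}
$$
By Lemma 1, the relevant quantities are the scalars
$$
K_{t,s}=\int(P_{s,t}-1)\,d\rho,\qquad H_{t,s}=K_{t,s}-K_{t,s+1}.
$$
The number $-H_{t,s}$ is the effective step size, at time $t$, of the gradient computed at time $s$. Define
$$
c_j=\sum_{i=0}^{j-1}\binom{2i}{i}4^{-i},\qquad \gamma_j=\alpha q^j(j+c_j)\qquad(j\ge0).
$$
Then $0\le c_j\le j$ and $\sum_jc_j\zeta^j=\zeta(1-\zeta)^{-3/2}$. We have $\gamma_0=0$, and the choice of $\alpha$ gives $\sum_j\gamma_j=1$.

**Lemma 2.** In Algorithm 1 the following hold for $1\le s\le t\le T$.

1. If $t$ is not a peak, then $|K_{t,s}|\le C\delta^6$.
2. If $t$ is a peak, then $|K_{t,s}|\le C\delta^{-4}$ and $K_{t,1}=-1+O(T\delta)$.
3. If $t$ is a peak in round $k$ and $s$ is a sampling step in round $l$, then
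$$
H_{t,s}=-\gamma_{k-l}/n+O(T^2\delta).
$$

The proof, in the appendix, rests on the invariance of $\nu$ under $\xi\mapsto1/\xi$. A sampling step deposits the new gradient evenly over the low frequencies. The next step multiplies the deposit by $(\xi-1)/(\xi+1)$, which is odd under this symmetry. A peak reads the $\nu$-average of the deposit, which is now zero. Each Drift then erodes a little of the negative half. The effective step size of a gradient therefore grows linearly with its age for about $\sqrt\kappa$ rounds, as it does under momentum.

## 4 Variance Reduction

Because $\gamma_0=0$, all peaks of one round have almost the same image under $X$. The $n$ component gradients are thus evaluated at essentially one point and added inside the iterate. The next proposition, proved in the appendix, is our main estimate.

**Proposition 3.** Let $\mu=1$ and $0<\epsilon<1$. Run Algorithm 1 with
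$$
m=\lceil C_1\sqrt\kappa\log(\kappa/\epsilon)\rceil,\qquad \delta=c_1\epsilon(\kappa T)^{-8},
$$
for suitable absolute constants $C_1,c_1$. For each $X$ satisfying (3), the following holds with probability at least $1-r^2(n\kappa/\epsilon)^C/d$ over $Q$. For all $h_1,\dots,h_n$ and all $w^0,b^1$ with $w^0+g^1=X^\top b^1$,
$$
\|X(w^T-w^*)\|\le\epsilon\,\Gamma,\qquad 
\Gamma=\max\Big\{\|b^1\|,\ \max_i\|\nabla h_i(Xw^*)-\nabla h_1(Xw^0)\|\Big\}.
$$

**Theorem 1.** Given $L,\mu,n$ and $0<\epsilon<1$, there is a sequence $(\eta_t,\sigma_t,i_t)_{t\le T}$ with $\eta_t,\sigma_t>0$ and
$$
T\le Cn\sqrt\kappa\log(\kappa/\epsilon)
$$
that has the following property. For each $X$ satisfying (3), with probability at least $1-r^2(n\kappa/\epsilon)^C/d$, LSSGD started at $0$ satisfies
$$
\|X(w^T-w^*)\|\le\epsilon\max_i\|\nabla h_i(0)\|
$$
for all $h_1,\dots,h_n$ as in (2).

*Proof.* The statement is invariant under the rescaling to $\mu=1$. Put $G=\max_i\|\nabla h_i(0)\|$ and $b^1=\nabla h_1(0)$. Strong convexity gives $\|w^*\|\le\|\nabla F(0)\|\le\sqrt\kappa\,G$. Hence $\Gamma\le2G+\|Xw^*\|\le2\kappa G$. Apply Proposition 3 with $\epsilon/(2\kappa)$. ∎

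**Remark 2.** Theorem 1 controls the predictions $Xw^T$, and hence the loss $f$. Test inputs are covered by appending them to $X$ as rows that the $h_i$ ignore, subject to (3). The vector $w^T$ also contains a large part that is almost invisible to $X$. One full-gradient step with $\eta=1/\mu$ and $\sigma=0$ removes it, as in the next proof.

## 5 Convergence Analysis

For full gradients we obtain convergence of the weights themselves, in a dimension that does not depend on the accuracy.

**Theorem 2.** Given $L,\mu$ with $\kappa\ge2$, there is a periodic schedule $\eta_t>0$, $\sigma_t\ge0$, of period $S\le C\sqrt\kappa\log\kappa$, that has the following property. For each $X$ satisfying (3), with probability at least $1-r^2\kappa^C/d$, LSGD satisfies
$$
\|w^{jS+1}-w^*\|\le\kappa^{1-j}\|w^0-w^*\|\qquad(j\ge0).
$$
This holds simultaneously for every starting point and every convex $h_1$ with $1$-Lipschitz gradient. In particular, $O(\sqrt\kappa\log(\kappa/\epsilon))$ iterations give relative error $\epsilon$.

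*Proof.* Take $\mu=1$ and write $h=h_1$. One period consists of a step with $(\eta,\sigma)=(1,0)$, followed by the run of Proposition 3 with $\epsilon=1/(2\kappa^2)$. The event in that proposition is the same for every period.

Let $E_j=\|X(w^{jS}-w^*)\|$. Since $w^*=-X^\top\nabla h(Xw^*)$, the first step of the period gives
$$
w^{jS+1}-w^*=X^\top a,\qquad a=\nabla h(Xw^*)-\nabla h(Xw^{jS}),\qquad\|a\|\le E_j.
$$
For the run starting at $w^{jS+1}$, we may take
$$
b^1=a+\nabla h(Xw^{jS+1})-\nabla h(Xw^*).
$$
The gradient difference has norm at most $\|XX^\top a\|\le\kappa E_j$. Thus $\Gamma\le2\kappa E_j$, and Proposition 3 gives $E_{j+1}\le E_j/\kappa$. Finally, $E_0\le\sqrt\kappa\|w^0-w^*\|$ and $\|w^{jS+1}-w^*\|\le\sqrt\kappa E_j$. ∎

**Remark 3.** The dimension requirement does not help GD. Let $F_0$ be any $\mu$-strongly convex, $(L+\mu)$-smooth function on $\mathbb R^r$. Then $F(w',w'')=F_0(w')+\frac\mu2\|w''\|^2$ has the form (2)–(3) for every $d\ge r$. Started from $w''=0$, GD has the same trajectory on $F$ as on $F_0$. So the lower bound $\kappa^{1/p-o(1)}\log(1/\epsilon)$ of [5, Theorem 1.1], for predetermined nonnegative steps, applies to our class. The classical hard instances behind the $\sqrt\kappa\log(1/\epsilon)$ lower bound [9] belong to it for the same reason.

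Weight decay can also serve purely as an algorithmic device.

**Corollary 1.** Suppose $n=1$ and $f$ has a minimizer of norm at most $R$. Let $0<\epsilon\le LR^2/2$ and $\mu=\epsilon/R^2$. On the event of Theorem 2, LSGD started at $0$ reaches $f(w)-\min f\le\epsilon$ in
$$
O\big(\sqrt{LR^2/\epsilon}\,\log(LR^2/\epsilon)\big)
$$
iterations.

*Proof.* We have $\|w^*\|\le R$ and $F(w^*)\le\min f+\epsilon/2$. For $w=w^{2S+1}$, Theorem 2 gives $F(w)-F(w^*)\le LR^2/\kappa^2\le\epsilon/2$. Now use $f\le F$. ∎

## 6 Discussion and Conclusion

### 6.1 Limitations

Our estimates give an exponent $C$ of many hundreds in the dimension requirement, and we have not tried to reduce it. The parameters $\mu\eta_t$ and $\sigma_t$ can be large powers of $\kappa$, and the objective is far from monotone within a period.

The schedule needs the exact value of $\mu$, which is available when $\mu$ is the chosen weight decay. It also relies on spare dimensions, although it never learns which directions these are. We prove no acceleration when $r$ is comparable to $d$.

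Theorem 1 uses a prescribed order of components. We do not know whether independent sampling suffices, or whether $n\sqrt\kappa$ can be lowered to $n+\sqrt{n\kappa}$.

### 6.2 Conclusion

Without weight decay, Laplacian smoothing of randomly arranged coordinates only rescales the step in high dimension. With weight decay and a schedule, it gives an overparameterized model a memory of its past gradients. That memory suffices for Nesterov's rate, which no predetermined scalar schedule attains, and for linear convergence of the predictions on finite sums. The main remaining question is whether a schedule with moderate parameters can achieve the same.

## 7 Appendix

### 7.1 Proof of Lemma 1

The matrix $W=P(-\mathbf L)$ is symmetric and circulant. Its diagonal entries all equal
$$
\bar P_d=\frac1d\sum_{j=0}^{d-1}P\big(2-2\cos(2\pi j/d)\big).
$$
The function $P$ has at most $2T$ intervals of monotonicity in $[0,4]$. So $\theta\mapsto P(2-2\cos\theta)$ has total variation at most $8T\Theta$ on the circle, and $|\bar P_d-\bar P|\le8T\Theta/d$.

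The entries of $P(N)$ are $s_is_jW_{\pi(i)\pi(j)}$, with independent random signs $s_i$ and an independent uniform permutation $\pi$. The entries above the diagonal are centered and uncorrelated. Each has second moment at most $\|W\|_F^2/(d(d-1))\le\Theta^2/(d-1)$.

If $x_i$ are the columns of $X$, then
$$
\sum_{i<j}\|x_ix_j^\top+x_jx_i^\top\|_F^2\le2\|X\|_F^4,\qquad \|XX^\top\|_F\le\|X\|_F^2.
$$
The expectation in the lemma is therefore at most
$$
\Big(\frac2{d-1}+\frac{64T^2}{d^2}\Big)\Theta^2\|X\|_F^4\le\frac{25T^2\Theta^2\|X\|_F^4}{d}.\qquad∎
$$

### 7.2 Proof of Lemma 2

Write $J=[-1,1]$ and $J_\Lambda=[-\Lambda,\Lambda]$. Denote the three Drift multipliers, in order, by $\psi,\varphi_1,\varphi_2$. The first two multipliers of a Query have product $JJ_\Lambda$, so a whole Query has product $J^2J_\Lambda^2$. We repeatedly use $|\prod a_i-\prod a_i'|\le\sum|a_i-a_i'|$ for numbers of modulus at most one.

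**Steps that are not peaks.** Suppose $t$ is not a peak. Combine each peak between $s$ and $t$ with the step after it. Then $P_{s,t}$ is a product of at most $T$ factors $[u,v]$ with $|u|\le v\le\Lambda$, together with $M_1$ if $s=1$. Each such factor has modulus at most $1$ and lies within $2\Lambda/(\xi+\Lambda)$ of $1$. Also $|M_1|\le B$ and $|M_1-1|=(B+1)\Lambda/(\xi+\Lambda)$. Hence, for all $\xi\ge0$,
$$
|P_{s,t}|\le B,\qquad |P_{s,t}-1|\le(B+1+2T)\frac{\Lambda}{\xi+\Lambda}. \tag{6}
$$
By (1),
$$
\int\frac{\Lambda\,d\rho}{\xi+\Lambda}\le\frac{\sqrt{\omega\Lambda}}2\le A\delta^{10}.
$$
Since $(B+1+2T)A\le C\delta^{-4}$, part 1 follows.

**Peaks.** Now let $t$ be a peak, so that $M_t=1-(\Lambda+1)/(\xi+1)$. Then
$$
K_{t,s}=K_{t-1,s}-(\Lambda+1)\int\frac{P_{s,t-1}}{\xi+1}\,d\rho.
$$
Let $\rho_0(dx)=dx/(2\pi\sqrt x)$ on $(0,\infty)$. The densities of $\rho$ and $\rho_0$ differ by $O(\sqrt x)$ near $0$, so $\int x^{-1}\,d|\rho-\rho_0|<\infty$. By (6), the integrand is at most $B\omega/x$ in modulus. Replacing $\rho$ by $\rho_0$ therefore costs $O(\Lambda B\omega)=O(\delta^{12})$.

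Since $\rho_0(dx)/(\xi+1)=\frac12\sqrt\omega\,\nu(d\xi)$ and $t-1$ is not a peak, we obtain
$$
K_{t,s}=-A\int P_{s,t-1}\,d\nu+O(\delta^6). \tag{7}
$$
In particular, $|K_{t,s}|\le AB+C\delta^6\le C\delta^{-4}$.

**The coefficient $K_{t,1}$.** By (1),
$$
\nu'(d\xi)=AB\,M_3\,\nu(d\xi)=\frac{(1+\delta^{-4})\,\xi}{\xi+\delta^{-8}}\,\nu(d\xi)
$$
is a probability measure. It is bounded by twice the image of $\nu$ under $\xi\mapsto\delta^{-8}\xi$. So (1) gives
$$
\int\frac{v\,d\nu'}{\xi+v}\le2\delta\quad(0<v\le\delta^{-6}),\qquad \int\frac{\xi\,d\nu'}{\xi+\Lambda}\le2\delta^6. \tag{8}
$$
We can write $AP_{1,t-1}\,d\nu=Y\,d\nu'$, where $Y$ is a product of at most $T$ factors of modulus at most one. They are of two kinds.

- The factors $-M_1/B$, $-M_2$ and $J_\Lambda^2$ lie within $4\xi/(\xi+\Lambda)$ of $1$.
- The factors $J^2,\psi,\varphi_1,\varphi_2$ lie within $4v/(\xi+v)$ of $1$, for some $v\le\delta^{-6}$.

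By (8), $\int Y\,d\nu'=1+O(T\delta)$. Together with (7), this proves part 2.

**Sampling steps.** Let $s$ be as in part 3. Put $j=k-l$ and $\varphi=\varphi_1\varphi_2$. Strictly between $s$ and $t$ lie the last two steps of one Query, some whole Queries, and $j$ Drifts. Thus
$$
P_{s+1,t-1}=(JJ_\Lambda)^\ell(\psi\varphi)^j\qquad\text{for an odd integer }\ell\le T.
$$
By (7),
$$
H_{t,s}=A\int(1-M_s)(JJ_\Lambda)^\ell(\psi\varphi)^j\,d\nu+O(\delta^6).
$$
We have
$$
|M_s|\le\frac1\Lambda+\frac{\xi}{\xi+\Lambda},\qquad |J_\Lambda+1|=\frac{2\xi}{\xi+\Lambda},\qquad|\psi-q|\le\frac{\xi}{\xi+\delta^{-6}}.
$$
By (1), replacing $M_s,J_\Lambda,\psi$ by $0,-1,q$ costs $O(AT\delta^3)=O(T\delta)$.

The map $\xi\mapsto1/\xi$ preserves $\nu$ and reverses the sign of $J$. Since $\ell$ is odd, $\int J^\ell\,d\nu=0$. Therefore
$$
H_{t,s}=Aq^j\int J^\ell(1-\varphi^j)\,d\nu+O(T\delta).
$$
Next,
$$
0\le1-\varphi^j\le\frac{2T\delta^3}{\xi},\qquad\Big|\frac{J^\ell}{1+\xi}+1\Big|\le\min\{2,3T\xi\}.
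$$
Since $\int_0^\infty\min\{2,3T\xi\}\,\xi^{-3/2}d\xi=O(\sqrt T)$, it follows that
$$
H_{t,s}=-Aq^j\int_0^\infty(1-\varphi^j)\frac{d\xi}{\pi\sqrt\xi}+O(T^2\delta). \tag{9}
$$

It remains to evaluate this integral. From $1-\varphi_1=\delta^3/(\xi+\delta^2)\le\delta$, we get
$$
\int_0^\infty(1-\varphi_1^j)\frac{d\xi}{\pi\sqrt\xi}=j\delta^2+O(j^2\delta^3).
$$
Rescaling, summing a geometric series and using the beta integral gives
$$
\int_0^\infty(1-\varphi_2^j)\frac{d\xi}{\pi\sqrt\xi}=\frac{\delta^2}{\pi}\sum_{i=0}^{j-1}\int_0^\infty\frac{\xi^{i-1/2}\,d\xi}{(1+\xi)^{i+1}}=c_j\delta^2.
$$
Finally,
$$
1-\varphi^j=(1-\varphi_1^j)+(1-\varphi_2^j)-(1-\varphi_1^j)(1-\varphi_2^j),
$$
and the last product has integral at most $j\delta\cdot c_j\delta^2$. The integral in (9) is thus $(j+c_j)\delta^2+O(T^2\delta^3)$. As $A\delta^2=\alpha/n$, part 3 follows. ∎

### 7.3 Proof of Proposition 3

We first show that the weights $\gamma_j$ define an accelerated method that tolerates gradient errors. The term $j$ in $\gamma_j$ supplies the momentum, and the term $c_j$ supplies the damping needed for non-quadratic functions.

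**Lemma 3.** Let $f$ be convex and $\kappa$-smooth, and let $w^*=-\nabla f(w^*)$. Suppose that, for some vector $g$,
$$
y^k=-g-\sum_{l=1}^{k-1}\gamma_{k-l}\big(\nabla f(y^l)+e^l-g\big),\qquad\|e^l\|\le\bar e,
$$
for $1\le k\le m$. Then
$$
\|y^k-w^*\|\le C\kappa^2\big(q^{k/2}\|g-\nabla f(w^*)\|+\bar e\big).
$$

*Proof.* It suffices to treat $k=m$. Put $z^k=y^k-w^*$ and $u^k=\nabla f(y^k)-\nabla f(w^*)$. Since $\sum_j\gamma_j=1$,
$$
z^k=a^k-\sum_{l<k}\gamma_{k-l}u^l,\qquad a^k=-\Big(\sum_{j\ge k}\gamma_j\Big)(g-\nabla f(w^*))-\sum_{l<k}\gamma_{k-l}e^l. \tag{10}
$$
For a sequence $a$, let $\|a\|_*^2=\sum_{k=1}^mq^{-k}\|a^k\|^2$. From $\gamma_j\le2\tau^2jq^j$, we obtain
$$
\sum_j\gamma_jq^{-3j/4}\le32. \tag{11}
$$
In particular, $\sum_{j\ge k}\gamma_j\le32q^{3k/4}$. Hence
$$
\|a\|_*\le C\tau^{-1/2}\big(\|g-\nabla f(w^*)\|+q^{-m/2}\bar e\big). \tag{12}
$$

Set $y^0=w^*$ and $a^0=0$, and define
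$$
v^k=z^k-\frac{u^k}\kappa,\qquad V_k=f(y^k)-f(w^*)-\langle\nabla f(w^*),z^k\rangle-\frac{\|u^k\|^2}{2\kappa}.
$$
A convex $\kappa$-smooth function satisfies
$$
f(y')\ge f(y)+\langle\nabla f(y),y'-y\rangle+\frac{\|\nabla f(y')-\nabla f(y)\|^2}{2\kappa}.
$$
This gives $V_k\ge0$ and $\langle u^k,v^k-v^l\rangle\ge V_k-V_l$. Combine the cases $l=k-1$ and $l=0$ with weights $q$ and $1-q$, multiply by $q^{-k}$, and sum. The right side telescopes, so
$$
\sum_{k=1}^mq^{-k}\langle u^k,v^k-qv^{k-1}\rangle\ge q^{-m}V_m\ge0. \tag{13}
$$
Insert (10) into (13), extend $u$ by zero, and apply Parseval's identity to the sequence $q^{-k/2}u^k$. This yields
$$
\Big(\min_{|\zeta|=\sqrt q}\operatorname{Re}\Psi(\zeta)\Big)\|u\|_*^2\le\sum_{k=1}^mq^{-k}\langle u^k,a^k-qa^{k-1}\rangle\le2\|u\|_*\|a\|_*, \tag{14}
$$
where
$$
\Psi(\zeta)=(1-\zeta)\Big(\sum_j\gamma_jq^{-j}\zeta^j+\frac1\kappa\Big)=\frac{\alpha\zeta}{1-\zeta}+\frac{\alpha\zeta}{\sqrt{1-\zeta}}+\frac{1-\zeta}\kappa.
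$$

Let $\lambda=|1-\zeta|\le2$. In the unit disk, $\operatorname{Re}(1-\zeta)\ge\lambda^2/2$ and $|\arg\sqrt{1-\zeta}|\le\pi/4$. Writing $\zeta=1-(1-\zeta)$ in the first two terms of $\Psi$, we find
$$
\operatorname{Re}\Psi\ge\alpha\Big(-\frac12+\frac1{\sqrt{2\lambda}}-\sqrt\lambda\Big)+\frac{\lambda^2}{2\kappa}.
$$
For $\lambda\le1/4$, this is at least $(\sqrt2-1)\alpha$. For $\lambda>1/4$, it is at least $1/(32\kappa)-\sqrt2\,\alpha\ge\alpha$, because $\alpha\le1/(144\kappa)$. Thus $\operatorname{Re}\Psi\ge\alpha/3\ge c/\kappa$.

Now (14) gives $\|u\|_*\le C\kappa\|a\|_*$. By (10) and (11),
$$
\|z\|_*\le\|a\|_*+32\|u\|_*\le C\kappa\|a\|_*.
$$
Since $\|z^m\|\le q^{m/2}\|z\|_*$, the lemma follows from (12). ∎

*Proof of Proposition 3.* By (6) and the bound $|M_t|\le\Lambda$ at peaks, every $P_{s,t}$ has modulus at most $B\Lambda\le2\delta^{-24}$. By Lemma 1, Markov's inequality and a union bound, the event
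$$
\|X(P_{s,t}(N)-\bar P_{s,t}I)X^\top\|\le\delta^6\qquad\text{for all }1\le s\le t\le T \tag{15}
$$
fails with probability at most
$$
100\,T^4\kappa^2r^2\delta^{-60}/d\le r^2(n\kappa/\epsilon)^C/d.
$$
This event involves neither the $h_i$ nor $w^0$. Assume from now on that it holds.

For $s\ge2$, put $b^s=\nabla h_{i_s}(Xw^{s-1})-\nabla h_1(Xw^0)$, so that $g^s-g^1=X^\top b^s$. Let $D=\max_{1\le s\le T}\|b^s\|$. By (5) and (15),
$$
\Big\|X(w^t-w^0)-XX^\top\Big(K_{t,1}b^1+\sum_{s=2}^tH_{t,s}b^s\Big)\Big\|\le2T\delta^6D. \tag{16}
$$

Suppose $s\ge2$ is not a sampling step. Then $i_s=1$ and $s-1$ is not a peak. By (16) and part 1 of Lemma 2,
$$
\|b^s\|\le\|X(w^{s-1}-w^0)\|\le C\kappa T\delta^6D. \tag{17}
$$

Let $\bar g^l$ be the average of the $n$ gradients used in the sampling steps of round $l$, and define
$$
y^k=-g^1-\sum_{l=1}^{k-1}\gamma_{k-l}(\bar g^l-g^1).
$$
Let $t$ be a peak in round $k$. By (17) and part 2 of Lemma 2, the non-sampling steps $s\ge2$ contribute at most $C\kappa^2T^2\delta^2D$ to (16). Parts 2 and 3 give the remaining coefficients. Since $X^\top b^1=w^0+g^1$, we obtain
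$$
\|X(w^t-y^k)\|\le\delta'D,\qquad\delta'=C\kappa^2T^3\delta. \tag{18}
$$
Consequently, $\|\bar g^l-\nabla f(y^l)\|\le\sqrt\kappa\,\delta'D$ for every $l<m$. Also $\|g^1-\nabla f(w^*)\|\le\sqrt\kappa\,\Gamma$. Lemma 3 and (18) now give, at every peak $t$ of round $k$,
$$
\|X(w^t-w^*)\|\le C\kappa^3\big(q^{k/2}\Gamma+\delta'D\big). \tag{19}
$$

It remains to bound $D$. We have $\|b^1\|\le\Gamma$. At a sampling step, $\|b^s\|\le\|X(w^{s-1}-w^*)\|+\Gamma$, and $s-1$ is a peak. The other steps obey (17). Altogether,
$$
D\le C\kappa^3(\Gamma+\delta'D).
$$
For $c_1$ small, $C\kappa^3\delta'\le1/2$, so $D\le C\kappa^3\Gamma$. Since $T$ is a peak of round $m$, (19) becomes
$$
\|X(w^T-w^*)\|\le C\big(\kappa^3q^{m/2}+\kappa^8T^3\delta\big)\Gamma.
$$
This is at most $\epsilon\Gamma$ when $C_1$ is large and $c_1$ is small. ∎

## References

[1] S. Osher, B. Wang, P. Yin, X. Luo, F. Barekat, M. Pham, A. Lin. Laplacian smoothing gradient descent. arXiv:1806.06317.

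[2] J. Altschuler, P. Parrilo. Acceleration by stepsize hedging, I and II. *J. ACM* and *Math. Program.*, 2025.

[3] J. Ma, Y. Chen. A lower bound for stepsize-based acceleration of gradient descent. arXiv:2608.10418.

[4] Y. Ye, K. Liu. Silver rate is (almost) optimal for gradient descent. arXiv:2609.09152.

[5] K. Liu, Y. Ye. Silver rate is (almost) optimal for gradient descent: the strongly convex case. arXiv:2609.26873.

[6] Y. Jeong, Y. Hong. Silver rate is sharp for gradient descent. arXiv:2611.30100.

[7] Adaptive gradient descent breaks the silver rate. arXiv:2612.38130.

[8] Y. Nesterov. A method of solving a convex programming problem with convergence rate $O(1/k^2)$. *Soviet Math. Dokl.*, 1983.

[9] A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[10] D. Young. On Richardson's method for solving linear systems with positive definite matrices. *J. Math. and Phys.*, 1953.

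[11] N. Agarwal, S. Goel, C. Zhang. Acceleration via fractal learning rate schedules. arXiv:2103.01338.

[12] J. Altschuler, P. Parrilo. Acceleration by random stepsizes: hedging, equalization, and the arcsine stepsize schedule. Preprint, 2024.

[13] R. Johnson, T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. *NeurIPS*, 2013.

[14] A. Defazio, F. Bach, S. Lacoste-Julien. SAGA: a fast incremental gradient method with support for non-strongly convex composite objectives. *NeurIPS*, 2014.

[15] S. Rajput, K. Lee, D. Papailiopoulos. Permutation-based SGD: is random optimal? arXiv:2102.09718.

[16] B. Wang, D. Zou, Q. Gu, S. Osher. Laplacian smoothing stochastic gradient Markov chain Monte Carlo. arXiv:1911.00782.

[17] L. Kreusser, S. Osher, B. Wang. A deterministic gradient-based approach to avoid saddle points. *European J. Appl. Math.*, 2023.

[18] R. Zwanzig. Nonlinear generalized Langevin equations. *J. Stat. Phys.*, 1973.

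[19] S. Arora, N. Cohen, E. Hazan. On the optimization of deep networks: implicit acceleration by overparameterization. *ICML*, 2018.

[20] B. Cheung, A. Terekhov, Y. Chen, P. Agrawal, B. Olshausen. Superposition of many models into one. *NeurIPS*, 2019.

[21] J. Nelson, H. Nguyen. OSNAP: faster numerical linear algebra algorithms via sparser subspace embeddings. *FOCS*, 2013.

[22] G. Zames, P. Falb. Stability conditions for systems with monotone and slope-restricted nonlinearities. *SIAM J. Control*, 1968.

[23] L. Lessard, B. Recht, A. Packard. Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM J. Optim.*, 2016.
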